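# On the Size of Linear Programs that Decode Convex, Calibrated Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Calauzènes, Usunier and Gallinari showed that when rankings are obtained by sorting scores, no convex surrogate loss is calibrated for the Average Precision (AP), the Expected Reciprocal Rank (ERR) or the Pairwise Disagreement (PD). We determine how far this impossibility extends. We allow convex losses of any dimension, and replace sorting by the maximization of a linear score over an arbitrary encoding of the rankings of $n$ items. The maximization is carried out by a linear program (LP), which has to be exact only on near-optimal predictions. We prove that, for each of the three metrics, calibration requires $2^{n-o(n)}$ inequalities if the LP treats the items symmetrically. The exponent is optimal, since dynamic programming over subsets attains it. For the ERR, the bound holds without symmetry. For the AP and the PD, asymmetric LPs also need exponential size if the surrogate risk has unique minimizers, while polynomial size suffices when neither restriction is imposed.

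## 1 Introduction

A decoder is the procedure that turns the real-valued predictions of a learned model into a ranking. The usual decoder sorts one score per item. Together with a convex surrogate loss, it makes both training and prediction easy. The loss and the decoder are calibrated if predictions that nearly minimize the surrogate risk are decoded into optimal rankings.

Calauzènes, Usunier and Gallinari [4] proved that sorting is not calibrated with any convex loss for the AP, the ERR or the PD. They suggested learning richer predictions, such as pairwise preferences, and pointed to the reconstruction of a ranking from these predictions as an open issue. Richer predictions do restore calibration: square losses with $O(n^2)$ outputs are calibrated for the AP and the PD [18]. Their decoders, however, solve quadratic assignment and feedback arc set problems. This leaves the question of whether a better convex loss could work with a simple decoder. Linear programming is a natural measure of simplicity here. Small LPs implement sorting, weighted voting on pairwise predictions [11] and optimal assignment. Moreover, LP relaxations of hard decoding problems often become exact on the predictions of trained models [16].

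Our main contribution is to show that no convex loss achieves calibration with a small symmetric LP. Such an LP needs $2^{n-o(n)}$ inequalities, even if it only has to be exact near the minimizers of the surrogate risk. The dynamic program over subsets of items [10] is therefore essentially the smallest one. Table 1 gives the bounds, and shows what happens without symmetry.

**Table 1:** Smallest number of inequalities in an LP that decodes a convex, calibrated loss (Definition 2). Here $n\ge10$ and $m=\lfloor n/2\rfloor$. In every cell, $n2^{n-1}$ inequalities suffice.

| METRIC | SYMMETRIC LP | ANY LP, LOSS WITH UNIQUE MINIMIZERS | NO RESTRICTION |
|---|---|---|---|
| ERR | $\ge\binom nm$ | $\ge\binom nm$ | $\ge\binom nm$ |
| AP | $\ge\frac12\binom n{m-1}$ | $\ge1.5^m-1$ | $n^{O(1)}$ |
| PD | $\ge2^{n-O(n^{1/3}\log n)}$ | $\ge1.5^m-1$ | $n^{O(1)}$ |

These bounds go beyond three kinds of earlier results. First, the theorem of [4] and the later characterization by Calauzènes and Usunier [3] concern sorting, which is computed by a symmetric LP with $n^2$ inequalities. Second, Ramaswamy and Agarwal [17] allow any decoder and bound the dimension of the loss. For the AP and the PD that dimension is quadratic, so it cannot reveal an exponential obstruction. Finally, Duchi et al. [6] argue from NP-hardness, which requires a complexity assumption and an efficiently minimizable loss. Our bounds require neither.

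Lower bounds on LP descriptions of a given polytope [20, 7, 12] do not answer the question either, because the loss and the encoding of the rankings can be chosen freely. The last column of Table 1 shows that this freedom matters. We do use the techniques of these works, once we have shown that convexity forces the decoder to have certain exact ties. That step extends the intermediate value argument of [4] from two rankings to many.

Section 2 sets up the framework. Section 3 derives the ties and their consequences for LPs. Section 4 constructs the examples that give the lower bounds, and states the upper bounds. After the conclusion in Section 5, Sections 6 and 7 contain two deferred proofs.

**Notation** We write $[n]=\{1,\dots,n\}$, and $[\![E]\!]$ for the indicator of a statement $E$. Throughout, $n\ge10$ and $m=\lfloor n/2\rfloor$. A ranking is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(k)$ is the item at rank $k$. Its top $k$ items form the set $S_k=\{\sigma(1),\dots,\sigma(k)\}$, and $i\succ j$ means that $i$ is ranked before $j$. The image of a set under a set-valued function is the union of the images of its members.

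## 2 Decoding Framework

### 2.1 Framework and Definitions

A metric is a function $r:\mathcal Y\times\mathfrak S_n\to\mathbb R$, where $\mathcal Y$ is a finite feedback space and lower values are better. In this paper $r$ is one of the metrics of Table 2. The signs of the AP and the ERR are reversed accordingly.

**Table 2:** The three metrics, written as $r(y,\sigma)=\sum_{k=1}^nc_y(S_{k-1},\sigma(k))$.

| METRIC | FEEDBACK | $c_y(S,i)$ |
|---|---|---|
| ERR | $y\in\{0,\dots,G\}^n$, $G\ge1$ | $-\frac{\gamma_i}{\lvert S\rvert+1}\prod_{j\in S}(1-\gamma_j)$, where $\gamma_i=(2^{y_i}-1)/2^G$ |
| AP | $y\in\{0,1\}^n$ | $-\frac{y_i\,(1+\sum_{j\in S}y_j)}{(\lvert S\rvert+1)\sum_jy_j}$, and $0$ if $y=0$ |
| PD | $y$ a directed acyclic graph on $[n]$ | $\lvert\{j\in S:i\to j\in y\}\rvert$ |

Let $\mathcal P$ be the set of distributions on $\mathcal Y$. For $p\in\mathcal P$, the set of optimal rankings is
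$$\mathcal A(p)=\arg\min_\sigma\sum_yp(y)r(y,\sigma).$$

A *convex loss* is a function $\ell:\mathcal Y\times\mathbb R^d\to\mathbb R_+$ that is convex in its second argument. The dimension $d$ is arbitrary. The inner risk, its infimum and the near-optimal predictions are
$$L(p,\mathbf s)=\sum_yp(y)\ell(y,\mathbf s),\qquad\underline L(p)=\inf_{\mathbf s}L(p,\mathbf s),\qquad\mathcal M(p,\delta)=\{\mathbf s:L(p,\mathbf s)<\underline L(p)+\delta\}.$$
The loss has *unique minimizers* if $L(p,\cdot)$ has exactly one minimizer whenever $p$ has full support. Every strongly convex loss has this property.

An *encoding* is any map $\psi:\mathfrak S_n\to\mathbb R^d$. It defines the decoder
$$\operatorname{dec}(\mathbf s)=\arg\max_\sigma\langle\mathbf s,\psi(\sigma)\rangle.$$
Sorting is the case $\psi(\sigma)_i=-\sigma^{-1}(i)$. Maximizing the agreement with pairwise predictions is the case $\psi(\sigma)_{ij}=[\![i\succ j]\!]$.

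**Definition 1.** *The pair $(\ell,\psi)$ is calibrated if for every $p\in\mathcal P$ there is $\delta>0$ such that $\operatorname{dec}(\mathcal M(p,\delta))\subseteq\mathcal A(p)$.*

For sorting, this is the notion of [4], where ties are broken at random. The tie-breaking rule is irrelevant whenever the $\psi(\sigma)$ are distinct vertices of their convex hull. Indeed, $\mathcal M(p,\delta)$ is open, and each member of $\operatorname{dec}(\mathbf s)$ is then the only maximizer at points arbitrarily close to $\mathbf s$.

An *LP of size $N$ for $\psi$* consists of a polyhedron $Q$ defined by $N$ inequalities and any number of equalities, a linear map $\Pi$ into $\mathbb R^d$, and points $\mathbf z^\sigma\in Q$ with $\Pi\mathbf z^\sigma=\psi(\sigma)$. It is *exact at* $\mathbf s$ if
$$\sup_{\mathbf z\in Q}\langle\mathbf s,\Pi\mathbf z\rangle=\max_\sigma\langle\mathbf s,\psi(\sigma)\rangle.$$

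**Definition 2.** *An LP for $\psi$ decodes $(\ell,\psi)$ if for every $p\in\mathcal P$ there is $\delta>0$ such that the LP is exact at all $\mathbf s\in\mathcal M(p,\delta)$.*

Let $g_j(\sigma)\ge0$ be the slack of the $j$-th inequality at $\mathbf z^\sigma$. The LP is *symmetric* if, for every $j$ and every relabeling $\pi\in\mathfrak S_n$ of the items, the function $\sigma\mapsto g_j(\pi\circ\sigma)$ is one of $g_1,\dots,g_N$. Examples are the assignment polytope, the triangle-inequality relaxation for pairwise orders, and all their Sherali–Adams strengthenings [19]. No symmetry is required of $\ell$ or $\Pi$.

### 2.2 Outline of the Analysis

We call $F\subseteq\mathfrak S_n$ an *optimal set* if $F=\mathcal A(p)$ for some $p$. A set $T$ of at least two rankings is *free* if all its nonempty subsets are optimal sets.

We first show that, for a convex calibrated loss, every free set equals $\operatorname{dec}(\mathbf s)$ for some near-optimal $\mathbf s$. By LP duality, each ranking outside the set is then separated from it by a single inequality. In a small symmetric LP, an inequality can only depend on the ranks of a limited set of items and on the parity of the ranking. It remains to build free sets that such an inequality cannot separate from the identity.

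## 3 Ties Forced by Calibration

### 3.1 Optimal Sets

Let $V$ be the space of functions on $\mathfrak S_n$ spanned by the constants and the $r(y,\cdot)$. A function on $F\subseteq\mathfrak S_n$ is *available on $F$* if it is the restriction of a member of $V$.

**Lemma 3.** *(i) The optimal sets are the sets $\arg\min h$ with $h\in V$. Each equals $\mathcal A(p)$ for some $p$ of full support.*

*(ii) If $F$ is an optimal set and $h$ is available on $F$, then $\arg\min_Fh$ is an optimal set.*

*(iii) Let an optimal set $F$ be partitioned into classes $F_1,\dots,F_t$, with $t\ge2$, whose indicators are available on $F$. If some $h\in V$ has a unique minimizer $\sigma_i$ on each $F_i$, then $\{\sigma_1,\dots,\sigma_t\}$ is free.*

*Proof.* *(i)* Every $\mathcal A(p)$ has the stated form. Conversely, let $h=c+\sum_y\lambda_yr(y,\cdot)$. Relabeling the items permutes $\mathcal Y$ and preserves $r$, so $\sum_yr(y,\cdot)$ is constant. Take $p(y)$ proportional to $1+\varepsilon\lambda_y$ for a small $\varepsilon>0$.

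*(ii)* Write $F=\arg\min h_0$ with $h_0\in V$, extend $h$ to a member of $V$, and minimize $h_0+\varepsilon h$ for a small $\varepsilon>0$.

*(iii)* For nonempty $I\subseteq[t]$, the minimizers on $F$ of $h-\sum_ih(\sigma_i)\mathbf 1_{F_i}+\sum_{i\notin I}\mathbf 1_{F_i}$ are the $\sigma_i$ with $i\in I$. □

### 3.2 From Optimal Sets to Ties

Theorem 2 of [4] says that, with sorting, each optimal ranking is induced by some near-optimal prediction. We need one prediction that induces all of them at once.

**Theorem 4.** *Let $\ell$ be convex and $(\ell,\psi)$ calibrated.*

*(a) If $\mathcal A(p)$ is free, then for every $\delta>0$ there is $\mathbf s\in\mathcal M(p,\delta)$ with $\operatorname{dec}(\mathbf s)=\mathcal A(p)$.*

*(b) If $\ell$ has unique minimizers and $p$ has full support, then the minimizer $\mathbf s$ of $L(p,\cdot)$ satisfies $\operatorname{dec}(\mathbf s)=\mathcal A(p)$.*

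The proof is in Section 6.

### 3.3 The Implication of Ties for Linear Programs

We use two published results.

**(DM)** [5, Theorem 5.2A] Let $n\ge10$ and $1\le k\le n/2$. Consider a subgroup of the alternating group on $[n]$ with index less than $\binom nk$. Either it contains all even permutations that fix pointwise some set $J$ with $|J|<k$, or $n$ is even and its index is $\frac12\binom n{n/2}$.

**(KW)** [12, proof of Theorem 1] Let $\mathcal R$ be a set of pairs $(U,B)$ of disjoint subsets of $[m]$. If $|U\cap B'|\ne1$ for all $(U,B),(U',B')\in\mathcal R$, then $|\mathcal R|\le2^m$.

The use of small-index subgroups below is due to Yannakakis [20]; see [1] for functions on permutations. The use of disjoint pairs follows [7, 12].

**Theorem 5.** *Let $\ell$ be convex, and let an LP of size $N$ decode the calibrated pair $(\ell,\psi)$.*

*(i) If $T$ is free and $|T|\ge3$, then $N\ge|T|$.*

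*(ii) Let $1\le k\le n/2$, and let $T$ be a free set of even permutations that excludes the identity. Suppose that every set of fewer than $k$ items is fixed pointwise by some member of $T$. If the LP is symmetric, then $N\ge\frac12\binom nk$.*

*(iii) Suppose that there are rankings $\tau_B$ for $B\subseteq[m]$, and optimal sets $F_U$ for nonempty $U\subseteq[m]$, such that*
$$|U\cap B|=1\ \Rightarrow\ \tau_B\in F_U,\qquad U\cap B=\emptyset\ \Rightarrow\ \tau_B\notin F_U.\tag{1}$$
*If $\ell$ has unique minimizers, then $N\ge1.5^m-1$.*

*Proof.* If the LP is exact at $\mathbf s$, duality gives multipliers $\lambda_j\ge0$ such that, for all $\sigma$,
$$\max_\tau\langle\mathbf s,\psi(\tau)\rangle-\langle\mathbf s,\psi(\sigma)\rangle=\sum_j\lambda_jg_j(\sigma).$$
Hence $F=\operatorname{dec}(\mathbf s)$ has the following property:
$$\text{for every }\tau\notin F,\text{ some }g_j\text{ vanishes on }F\text{ and is positive at }\tau.\tag{2}$$
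By Theorem 4(a), every free set satisfies (2). If $\ell$ has unique minimizers, every optimal set does, by Theorem 4(b) and Lemma 3(i).

*(i)* For $\tau\in T$, the set $T\setminus\{\tau\}$ is free. So some $g_j$ is positive at $\tau$ and zero on the rest of $T$. Different rankings $\tau$ need different indices $j$.

*(ii)* By (2), some $g_j$ vanishes on $T$ and has $g_j(\mathrm{id})>0$. The even permutations $\pi$ with $g_j(\pi\circ\cdot)=g_j$ form a subgroup. Its index in the alternating group is the size of the orbit of $g_j$, which is at most $N$. Suppose $N<\frac12\binom nk$. By (DM), the subgroup contains all even permutations that fix pointwise some $J$ with $|J|<k$. It therefore contains some $\sigma\in T$. Then $0=g_j(\sigma\circ\mathrm{id})=g_j(\mathrm{id})$, a contradiction.

*(iii)* Let $\mathcal R_j$ be the set of disjoint pairs $(U,B)$, with $U\ne\emptyset$, such that $g_j$ vanishes on $F_U$ and $g_j(\tau_B)>0$. By (1) and (2), these sets cover all $3^m-2^m$ disjoint pairs with $U\neq\emptyset$. If $(U,B),(U',B')\in\mathcal R_j$, then $\tau_{B'}\notin F_U$, so $|U\cap B'|\ne1$. Thus (KW) gives $N2^m\ge3^m-2^m$. □

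## 4 Nonexistence of Small Decoders

We can now state the main result.

**Theorem 6.** *Let $\ell$ be a convex loss of any dimension, and let an LP of size $N$ decode the calibrated pair $(\ell,\psi)$.*

*(a) For the ERR, $N\ge\binom nm$.*

*(b) If the LP is symmetric, then $N\ge\frac12\binom n{m-1}$ for the AP, and $N\ge2^{n-O(n^{1/3}\log n)}$ for the PD.*

*(c) If $\ell$ has unique minimizers, then $N\ge1.5^m-1$ for the AP and for the PD.*

The next three subsections prove the theorem, one metric at a time.

### 4.1 Expected Reciprocal Rank

Consider binary feedbacks, viewed as subsets $y\subseteq[n]$. Put $\beta=1-2^{-G}$, $\omega_k=\frac1k-\frac1{k+1}$ for $k<n$, and $\omega_n=\frac1n$. Summation by parts gives
$$r(y,\sigma)=-1+\sum_{k=1}^n\omega_k\,\beta^{|y\cap S_k|}.$$
The matrix $(\beta^{|y\cap S|})_{y,S\subseteq[n]}$ is a Kronecker power of $\left(\begin{smallmatrix}1&1\\1&\beta\end{smallmatrix}\right)$, so it is invertible. Hence $V$ contains $\sum_k\omega_k\varphi(S_k)$ for every set function $\varphi$. In particular it contains all the indicators $[\![S_k=S]\!]$, and therefore the ranks $\sigma^{-1}(i)=1+\sum_{k=1}^n[\![i\notin S_k]\!]$.

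Partition the optimal set $\mathfrak S_n$ according to the value of $S_m$. On each class, $h=-\sum_ii\,\sigma^{-1}(i)$ has a unique minimizer, which lists $S_m$ and then its complement in increasing order. Lemma 3(iii) gives a free set of $\binom nm$ rankings, and Theorem 5(i) proves (a).

### 4.2 Average Precision

Let $t_i=1/\sigma^{-1}(i)$. The AP equals $t_i$ when only $i$ is relevant, and $\frac34(t_i+t_j)-\frac14|t_i-t_j|$ when only $i$ and $j$ are relevant. So $V$ contains every $t_i$ and every $|t_i-t_j|$.

Put $i^*=n+1-i$. Using Lemma 3(ii), maximize $|t_i-t_{i^*}|$ successively for $i=1,\dots,m$. Step $i$ forces the items $i$ and $i^*$ onto the two extreme ranks that remain, which are $i$ and $i^*$. We obtain the optimal set
$$F=\{\tau_B:B\subseteq[m]\},\qquad\tau_B=\prod_{i\in B}(i\ \ i^*).$$

On $F$, write $x_i=[\![i\in B]\!]$ and $\Delta_i=1/i-1/i^*>0$ for $i\le m$. Then $t_i=1/i-\Delta_ix_i$, so $x_i$ is available. For $i<j\le m$, the rank of $j$ lies strictly between $i$ and $i^*$. Therefore
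$$|t_i-t_j|=(1-2x_i)(t_i-t_j)=-2\Delta_jx_ix_j+(\text{an affine function of }x_i,x_j).$$
Thus every polynomial of degree at most two in $x$ is available on $F$.

Minimizing $(\sum_ix_i-2)^2$ gives the optimal set $T=\{\tau_B:|B|=2\}$. On $T$, the products $x_ix_j$ with $i<j$ are the indicators of single rankings, so $T$ is free. Its members are even and differ from the identity. A set of at most $m-2$ items misses two of the pairs $\{i,i^*\}$, so some member of $T$ fixes it pointwise. Theorem 5(ii) with $k=m-1$ proves (b).

The sets $F_U=\arg\min_F(\sum_{i\in U}x_i-1)^2$ satisfy (1), which proves (c).

### 4.3 Pairwise Disagreement

Feedbacks with a single edge show that $V$ contains every $[\![i\succ j]\!]$.

*Proof of (b).* We again build a free set of double transpositions, which together must involve almost all the items. Kim [13] proved that for every large $q$ there is a triangle-free graph $H$ on $[q]$ whose independence number is $\alpha=O(\sqrt{q\log q})$. Let $n$ be large, and take
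$$q=\lfloor n^{2/3}\rfloor,\qquad w=\lfloor n/(2q)\rfloor-1.$$

Cut the identity ranking into $2q$ blocks of $w$ items, each followed by one item called a *separator*. The items left at the end are also separators. For $\rho\in[q]$, denote the items of block $\rho$ by $a_{\rho,1},\dots,a_{\rho,w}$, and those of block $q+\rho$ by $b_{\rho,1},\dots,b_{\rho,w}$, in order. We call $u=(\rho,c)$ a *cell*. The cell and its two items $a_u,b_u$ have *row* $\rho$ and *column* $c$. We now shrink the optimal set $\mathfrak S_n$ by repeated use of Lemma 3(ii).

*Step 1.* Minimize the number of inversions between separators, so that they keep their order. Define the *slot* of any other item as one plus the number of separators before it. The slot of $i$ exceeds $k$ exactly when the $k$-th separator precedes $i$. Hence every function of the slot of $i$ is available. We can therefore restrict to the rankings in which each item of row $\rho$ has slot $\rho$ or $q+\rho$.

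On this set, let $e_i$ indicate that $i$ is in the later of its two slots. If $i$ and $j$ have rows $\rho<\rho'$, their slots interleave, and so
$$[\![j\succ i]\!]=e_i(1-e_j).$$
Let $X_u=e_{a_u}+1-e_{b_u}$, which counts the items of cell $u$ that have left their original slot. It follows that $X_uX_v$ is available whenever $u$ and $v$ have different rows.

*Step 2.* Call two cells *adjacent* if they have the same column and their rows form an edge of $H$. Call $u$ *active* if $X_u>0$. Minimize the sum of $X_uX_v$ over non-adjacent pairs of cells in different rows. The minimum is zero, as the identity shows. In the rankings that remain, active cells in different rows are adjacent.

Suppose that two adjacent cells are active. A third active cell would differ in row from one of them, and so share their column. It would then differ in row from both, and give a triangle in $H$. Hence no third cell is active.

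*Step 3.* Maximize the sum of $X_uX_v$ over unordered adjacent pairs. By Step 2 the maximum is $4$. It is reached exactly when $X_u=X_v=2$ for one adjacent pair and all other cells are inactive. The resulting optimal set is partitioned into classes $F_{uv}$, one for each adjacent pair. The indicator of $F_{uv}$ is $X_uX_v/4$, which is available.

*Step 4.* Let $h\in V$ count the pairs of items of the same row that are ranked in strictly decreasing order of column. On $F_{uv}$, the slot of every item is fixed, and each of the first $2q$ slots holds one item of each column. Pairs in different slots contribute a constant to $h$. So the unique minimizer of $h$ on $F_{uv}$ sorts each slot by column. This ranking is the double transposition $(a_u\ b_u)(a_v\ b_v)$. By Lemma 3(iii), the set
$$T=\{(a_u\ b_u)(a_v\ b_v):u,v\text{ adjacent}\}$$
is free.

Put $k=w(q-\alpha)\le n/2$, and let $J$ be a set of fewer than $k$ items. In some column, more than $\alpha$ cells contain no item of $J$. Two of these cells are adjacent, so a member of $T$ fixes $J$ pointwise. Theorem 5(ii) gives $N\ge\frac12\binom nk$. Finally,
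$$n/2-k\le2q+w\alpha=O\big(n^{2/3}\sqrt{\log n}\big),$$
and the entropy estimate $\binom nk\ge2^{\,n-4(n/2-k)^2/n}/(n+1)$ completes the proof. □

*Proof of (c).* This construction uses the fence inequalities of [9], and is close to the embedding of [15]. For nonempty $U\subseteq[m]$, let
$$h_U=1-\sum_{i\in U}[\![m+i\succ i]\!]+\sum_{i,j\in U,\ i\ne j}[\![m+j\succ i]\!].$$
Suppose that exactly $t$ indices $i\in U$ satisfy $m+i\succ i$. For any two of them, the earlier of $m+i$ and $m+j$ precedes both $i$ and $j$. Hence $h_U\ge1-t+\binom t2=\frac12(t-1)(t-2)\ge0$.

Let $\tau_B$ list $[m]\setminus B$, then $\{m+j:j\in B\}$, then $B$, then the remaining items. In this ranking, for $i,j\in[m]$, we have $m+j\succ i$ exactly when $i,j\in B$. Thus $h_U(\tau_B)=(|U\cap B|-1)^2$, and the sets $F_U=\arg\min h_U$ satisfy (1). □

### 4.4 Sharpness of the Bounds

The exponent in Theorem 6(a) and (b) cannot be improved. The following statement combines the dynamic program of [10] with a square loss, as in [18].

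**Proposition 7.** *For each of the three metrics, there is a calibrated pair with a strongly convex loss that is decoded by a symmetric LP of size $n2^{n-1}$.*

*Proof.* Consider the directed graph on the subsets of $[n]$ with an arc $(S,i)$ from $S$ to $S\cup\{i\}$ for each $i\notin S$. It has $n2^{n-1}$ arcs, and rankings correspond to its paths from $\emptyset$ to $[n]$. Let $\psi(\sigma)$ be the incidence vector of the path, so that $r(y,\sigma)=\langle c_y,\psi(\sigma)\rangle$.

Take $\ell(y,\mathbf s)=\|\mathbf s+c_y\|^2$. The minimizer $-\sum_yp(y)c_y$ is decoded into $\mathcal A(p)$, and nearby points are decoded into subsets of $\mathcal A(p)$. So the pair is calibrated. The polytope of unit flows from $\emptyset$ to $[n]$ is the convex hull of the paths, and its only inequalities are the nonnegativity constraints. This LP is symmetric and exact everywhere. □

The restrictions in Theorem 6(b) and (c) cannot be removed either.

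**Proposition 8.** *For the AP and for the PD, there is a calibrated pair with a convex loss of dimension $n^{O(1)}$ that is decoded by an LP of size $n^{O(1)}$.*

The proof is in Section 7. We do not claim that this loss can be evaluated efficiently.

## 5 Conclusion

For the AP, the ERR and the PD, the impossibility found in [4] extends from sorting to every decoder computed by a symmetric LP of size below $2^{n-o(n)}$, and it ends at size $n2^{n-1}$. In particular, for large $n$, no convex loss on pairwise predictions is calibrated with weighted voting. Nor can a calibrated convex loss make a fixed level of the Sherali–Adams hierarchy exact on all its near-optimal predictions.

Our lower bounds concern exact calibration over all distributions, and LPs that are exact on near-optimal predictions. They do not cover the rounding of inexact relaxations or semidefinite programs. We also leave open the best base of the exponential in Theorem 6(c).

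## 6 Proof of Theorem 4

We start with two facts, both adapted from Section 6 of [4].

**Lemma 9.** *(i) If $\mathcal A(p_1),\dots,\mathcal A(p_t)$ have a common member, then any mixture of $p_1,\dots,p_t$ with positive weights has optimal set $\bigcap_i\mathcal A(p_i)$.*

*(ii) For any nonempty $C\subseteq\mathbb R^d$, the function $L_C(p)=\inf_{\mathbf s\in C}L(p,\mathbf s)$ is continuous on $\mathcal P$.*

*Proof.* *(i)* Some ranking minimizes all the terms of the mixture at once, so every minimizer of the sum does.

*(ii)* An infimum of continuous functions is upper semicontinuous. Given $\varepsilon\in(0,1)$, every $p'$ close to $p$ satisfies $p'\ge(1-\varepsilon)p$ coordinatewise. Since $\ell\ge0$, this gives $L_C(p')\ge(1-\varepsilon)L_C(p)$, which proves lower semicontinuity. □

For a ranking $\sigma$, let $C_\sigma=\{\mathbf s:\sigma\in\operatorname{dec}(\mathbf s)\}$. This set is closed. For each of our metrics and each $\sigma$, there is a distribution $p^\sigma$ with $\mathcal A(p^\sigma)=\{\sigma\}$ [4, Lemma 7]. By calibration, $C_\sigma$ is therefore nonempty.

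*Proof of Theorem 4(a).* Let $T=\mathcal A(p)$. We may decrease $\delta$ so that $\operatorname{dec}(\mathcal M(p,\delta))\subseteq T$. Since $\underline L$ is continuous, there are $\varepsilon\in(0,1)$ and $\eta>0$ such that
$$\frac{\underline L(p')+\eta}{1-\varepsilon}<\underline L(p)+\delta\qquad\text{for all }p'\in\mathcal P\text{ with }p'\ge(1-\varepsilon)p.$$
For these $p'$ we have $L(p,\cdot)\le L(p',\cdot)/(1-\varepsilon)$, and so $\mathcal M(p',\eta)\subseteq\mathcal M(p,\delta)$.

For each $\sigma\in T$, choose $p_\sigma$ with $\mathcal A(p_\sigma)=T\setminus\{\sigma\}$. For $\lambda$ in the simplex $\Delta$ of probability vectors on $T$, define
$$p_\lambda=p+\frac\varepsilon{|T|}\sum_{\sigma\in T}(\|\lambda\|_\infty-\lambda_\sigma)(p_\sigma-p).$$
This distribution is continuous in $\lambda$ and satisfies $p_\lambda\ge(1-\varepsilon)p$. By Lemma 9(i), $\mathcal A(p_\lambda)=\arg\max_{\sigma\in T}\lambda_\sigma$.

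Fix $\sigma\in T$. On the compact set $\{\lambda:\lambda_\sigma=0\}$, the ranking $\sigma$ is never optimal. By calibration, the continuous function $L_{C_\sigma}(p_\lambda)-\underline L(p_\lambda)$ is positive there, so it has a positive minimum. Decrease $\eta$ below these minima for all $\sigma\in T$. Then, for every $\lambda\in\Delta$,
$$\operatorname{dec}(\mathcal M(p_\lambda,\eta))\subseteq\{\sigma\in T:\lambda_\sigma>0\}.\tag{3}$$

We now select near-optimal predictions continuously, by the argument of Browder [2]. The sets $O_{\mathbf s}=\{\lambda:\mathbf s\in\mathcal M(p_\lambda,\eta)\}$ are open and cover $\Delta$. Take a finite subcover $(O_{\mathbf s_i})$ and a subordinate partition of unity $(\chi_i)$, and put $\mathbf f(\lambda)=\sum_i\chi_i(\lambda)\mathbf s_i$. The map $\mathbf f$ is continuous. Since $\ell$ is convex, $\mathcal M(p_\lambda,\eta)$ is convex and contains $\mathbf f(\lambda)$.

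The Knaster–Kuratowski–Mazurkiewicz lemma [14] states that closed sets $Z_\sigma\subseteq\Delta$, $\sigma\in T$, have a common point if every $\lambda$ lies in some $Z_\sigma$ with $\lambda_\sigma>0$. By (3), it applies to $Z_\sigma=\mathbf f^{-1}(C_\sigma)$. At a common point $\lambda$, the prediction $\mathbf s=\mathbf f(\lambda)$ lies in $\mathcal M(p,\delta)$ and has $\operatorname{dec}(\mathbf s)=T$. □

*Proof of Theorem 4(b).* Calibration gives $\operatorname{dec}(\mathbf s)\subseteq\mathcal A(p)$. Conversely, let $\sigma\in\mathcal A(p)$ and $\varepsilon\in(0,1)$. The distribution $p_\varepsilon=(1-\varepsilon)p+\varepsilon p^\sigma$ has full support and optimal set $\{\sigma\}$. So the minimizer $\mathbf s_\varepsilon$ of $L(p_\varepsilon,\cdot)$ lies in $C_\sigma$. Moreover,
$$L(p,\mathbf s_\varepsilon)\le\underline L(p_\varepsilon)/(1-\varepsilon)\longrightarrow\underline L(p)\qquad(\varepsilon\to0).$$
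A convex function on $\mathbb R^d$ with a unique minimizer has bounded sublevel sets, so its minimizing sequences converge to that minimizer. Hence $\mathbf s_\varepsilon\to\mathbf s$, and $\mathbf s\in C_\sigma$. □

## 7 Proof of Proposition 8

With $D=n^2$, both metrics can be written as $r(y,\sigma)=-\langle\phi(y),\mathbf a_\sigma\rangle$ for vectors in $\mathbb R^D$. The coordinates of $\mathbf a_\sigma$ are the $[\![i\succ j]\!]$ for the PD, and the $\min(t_i,t_j)$ for the AP. Put $A(\theta)=\arg\max_\sigma\langle\theta,\mathbf a_\sigma\rangle$, so that $\mathcal A(p)=A(\sum_yp(y)\phi(y))$. Let $k=D+1$. We build an LP that can tie any $k$ rankings, and then a loss that needs no larger ties.

**The linear program.** A random map $\mathfrak S_n\to[k^2]$ is injective on a given set of at most $k$ rankings with probability above $1/2$. There are at most $(n!)^k$ such nonempty sets. So there are $t=O(k\log n!)$ maps $h_1,\dots,h_t$ such that each of these sets is mapped injectively by one of them. This is a perfect hash family [8].

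The variables of the LP are probability tables $z_i$, $z_{ij}$ and $z_{ijl}$, for $i,j,l\in[t]$, on one, two and three copies of $[k^2]$. We require that $z_{ijl}$ have marginals $z_{ij},z_{il},z_{jl}$, and that $z_{ij}$ have marginals $z_i,z_j$. The size is $O(t^3k^6)=n^{O(1)}$. At $\mathbf z^\sigma$, each table is the point mass at the hash values of $\sigma$. The map $\Pi$ keeps the tables $z_{ij}$. Let $\psi(\sigma)=\Pi\mathbf z^\sigma$, and let $K$ be the polytope $\Pi Q$.

For $T\subseteq\mathfrak S_n$, let $\mathbf s_T$ equal $-1$ on the coordinates where every $\psi(\sigma)$, $\sigma\in T$, vanishes, and $0$ elsewhere. We claim that for $1\le|T|\le k$,
$$\arg\max_{\mathbf x\in K}\langle\mathbf s_T,\mathbf x\rangle=\operatorname{conv}\psi(T).\tag{4}$$
The maximum is zero and is attained on $\psi(T)$. Conversely, take a feasible point of value zero, and choose $h_i$ injective on $T$. Each $z_{ij}$ is supported on the pairs $(h_i(\sigma),h_j(\sigma))$ with $\sigma\in T$. Hence $z_{ijl}$ is supported on the corresponding triples, with masses $\lambda_\sigma=z_i(h_i(\sigma))$. Its marginal $z_{jl}$ is thus the $(j,l)$ table of $\sum_\sigma\lambda_\sigma\psi(\sigma)$, which proves (4). Injectivity of $h_i$ also shows that the $\psi(\sigma)$, $\sigma\in T$, are affinely independent. In particular, all the $\psi(\sigma)$ are distinct vertices of $K$.

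Define the following vector, which is continuous in $\theta$:
$$\mathbf v(\theta,T)=\mathbf s_T+\sum_{\sigma\in T}\Big(\max_{\tau\in T}\langle\theta,\mathbf a_\tau\rangle-\langle\theta,\mathbf a_\sigma\rangle\Big)\mathbf s_{T\setminus\{\sigma\}}.$$
If linear functions have a common maximizer on $K$, a positive combination of them is maximized exactly on the intersection of their maximizing faces. So, when $T$ meets $A(\theta)$ and $|T|\le k$, the face that maximizes $\mathbf v(\theta,T)$ is $\operatorname{conv}\psi(T\cap A(\theta))$.

**Shortlists.** The sets $F$ of the form $A(\theta)$ correspond to the nonempty faces of $\operatorname{conv}\{\mathbf a_\sigma\}$. Let $\dim F$ be the dimension of that face, fix some $\sigma_F\in F$, and consider the closed cone $N_F=\{\theta:F\subseteq A(\theta)\}$. Given $\theta$, choose in each dimension that occurs a set $F$ whose cone is nearest to $\theta$. Let $T(\theta)$ consist of the chosen $\sigma_F$, so that $|T(\theta)|\le k$.

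Distinct faces of equal dimension are not nested. So $A(\theta)$ is the only set of its dimension whose cone contains $\theta$. It follows that
$$\sigma_{A(\theta)}\in T(\theta')\quad\text{for all }\theta'\text{ close enough to }\theta.\tag{5}$$

Let $\Gamma$ be the closure of the set of points $(\theta,\|\theta\|^2,\mathbf v(\theta,T(\theta)))$, for $\theta\in\operatorname{conv}\phi(\mathcal Y)$. It is compact. Let $\Gamma(\theta)$ be the set of $\mathbf v$ with $(\theta,\|\theta\|^2,\mathbf v)\in\Gamma$. There are finitely many shortlists, so by (5) each member of $\Gamma(\theta)$ equals $\mathbf v(\theta,T)$ for some shortlist $T\ni\sigma_{A(\theta)}$.

Call $\mathbf v$ *good for $\theta$* if every vertex of $K$ that maximizes it belongs to $\psi(A(\theta))$. This is an open condition on $\mathbf v$. It implies that the LP is exact at $\mathbf v$ and that $\operatorname{dec}(\mathbf v)\subseteq A(\theta)$. The members of $\Gamma(\theta)$ are good for $\theta$ and share the maximizer $\psi(\sigma_{A(\theta)})$. Their convex combinations are therefore good as well.

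**The loss.** Predictions are triples $\mathbf s=(\mathbf u,\xi,\mathbf v)$ with $\mathbf u\in\mathbb R^D$ and $\xi\in\mathbb R$. We extend $\psi$ and $\Pi$ by zeros, so that the decoder only reads $\mathbf v$. For a constant $\Lambda>1+2\max_y\|\phi(y)\|$, define the convex function
$$\ell(y,\mathbf s)=\xi-2\langle\mathbf u,\phi(y)\rangle+\|\phi(y)\|^2+\Lambda\operatorname{dist}(\mathbf s,\operatorname{conv}\Gamma).$$
Its affine part equals $\|\mathbf u-\phi(y)\|^2$ on $\Gamma$ and has Lipschitz constant less than $\Lambda$. Hence $\ell$ is nonnegative and coercive, and every minimizer of $L(p,\cdot)$ lies in $\operatorname{conv}\Gamma$.

Let $\theta=\sum_yp(y)\phi(y)$. The function $L(p,\cdot)$ is affine on $\operatorname{conv}\Gamma$, and on $\Gamma$ it equals $\|\mathbf u-\theta\|^2$ plus a constant. So every minimizer has $\mathbf v\in\operatorname{conv}\Gamma(\theta)$, and this $\mathbf v$ is good for $\theta$. By coercivity and openness, $\mathbf v$ remains good throughout $\mathcal M(p,\delta)$ for some $\delta>0$. The pair is therefore calibrated, and the LP decodes it. □
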